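# A Short Proof for Inferring Automata with State-Local Alphabet Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing an infinite input alphabet has to discover both the states of a system and the classes of inputs that each state distinguishes. Isberner, Howar and Steffen gave an algorithm for this task, for deterministic Mealy machines with finitely many states and outputs and an exact equivalence oracle. They stated its query complexity without proof and sketched why its result is optimal. In this paper, we prove their theorem by following a single number: the total number of leaves in the learner's abstraction trees. Every counterexample increases this number, and it never exceeds the number $t$ of transitions of the optimal model. The proof uses no external results, and it lowers the bound on equivalence queries from $n+t$, where $n$ is the number of states, to $t$.

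## 1 Introduction

Active automata learning [1] builds a model of a black-box system from membership and equivalence queries. The classical algorithms try every input in every state, which is impossible for an infinite alphabet. Yet a state of a machine with $n$ states and $k$ outputs can react to an input in at most $kn$ ways. Local alphabet abstraction refinement (LAAR), due to Isberner, Howar and Steffen [5], exploits this by learning a separate finite partition of the alphabet for each state. Theorem 1 of [5] asserts that LAAR finds the smallest such model with a number of queries that does not depend on the size of the alphabet.

In this paper we prove that theorem for the unchanged algorithm. LAAR has two ways of refining a hypothesis, adding a state and splitting a class of inputs, and the bound of $n+t$ equivalence queries in [5] has a term for each. We treat them alike, since *both add a transition*. The hypothesis never has more transitions than the optimal model, so there are fewer than $t$ refinements. Termination, optimality and both query bounds follow from this count.

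The proof needs no lemma that a hypothesis agrees with its observation table, and none that intermediate hypotheses are minimal. These are the core of Angluin's analysis [1], where they rest on a suffix-closed set of columns, which LAAR does not maintain.

**Related work.** The algorithm, the optimal model and the theorem come from [5], which builds on the global abstraction refinement of Howar, Steffen and Merten [3]. The sketch in [5] observes, following [1], that states and classes are created only on evidence of different behavior. The first step of our proof makes this observation precise. The complexity proof is omitted in [5], and we know of no complete published proof.

The residual construction in Section 2 is Nerode's [8]. Replacing the prefixes of a counterexample one after another is the method of Rivest and Schapire [9], adapted to representatives in [5]. We read it, as Isberner and Steffen [6] do, as a search for unequal neighbors in a sequence with unequal ends. Proving termination by a bounded increasing quantity is also familiar. For instance, Vaandrager et al. [10] analyze $L^\#$ over finite alphabets with a norm of three terms, one of which counts transitions.

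Related algorithms have been analyzed in other settings. Mens and Maler [7] treat ordered alphabets, using minimal counterexamples and evidence-compatible tables. Argyros and D'Antoni [2] delegate the transition guards to separate learners. In both works, as in [5], a counterexample reveals either a new state or a wrong class. Irie, Waga and Suenaga [4] analyze a learner for symbolic Mealy automata by means of partitioning functions and a set of essential input characters. None of these devices is needed here.

**Outline.** Section 2 introduces abstract Mealy machines and the optimal abstraction. Section 3 describes LAAR, proves the theorem, and shows a run that uses exactly $t$ equivalence queries. Section 4 concludes.

## 2 Modeling Systems over Countable Alphabets

### 2.1 Mealy Machines

Let $\Sigma$ be a nonempty, at most countable set of inputs and $\Omega$ a finite set of outputs. A *Mealy machine* has finitely many states, one of them initial, and assigns an output and a successor to every state and input. The *behavior* of a state maps each word in $\Sigma^+$ to the last output produced when that word is read from the state. The behavior of the initial state of $M$ is written $[\![M]\!]$.

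We fix a Mealy machine $SUL$, the *system under learning*, and put $f=[\![SUL]\!]$. For $w\in\Sigma^*$, the *residual* $f_w\colon\Sigma^+\to\Omega$ is given by $f_w(v)=f(wv)$. In any machine with behavior $f$, the state reached by $w$ has behavior $f_w$. In particular, there are finitely many residuals.

### 2.2 State-Local Abstractions

**Definition 1.** An *abstract Mealy machine (AMM)* is a Mealy machine together with, for each state $q$, a surjection $\alpha_q$ from $\Sigma$ onto a finite set, such that the output and successor of $q$ on $x$ depend only on $\alpha_q(x)$. The fibers of $\alpha_q$ partition $\Sigma$. We call them the *transitions* of $q$ and denote their number by $|\alpha_q|$. Two AMMs are *isomorphic* if a bijection between their states preserves the initial state, the outputs, the successors and these partitions. □

**Definition 2.** The *optimal abstraction* $\mathcal M$ of $SUL$ has state set $Q=\{f_w\mid w\in\Sigma^*\}$ and initial state $f$. On input $x$, the state $f_w$ outputs $f(wx)$ and moves to $f_{wx}$. Its abstraction is
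$$\alpha_{f_w}(x)=\bigl(f(wx),\,f_{wx}\bigr),$$
regarded as a map onto its image. □

Both components depend only on $f_w$ and $x$, so $\mathcal M$ is well defined, and $[\![\mathcal M]\!]=f$. As in [5], we write
$$n=|Q|,\qquad k=|\Omega|,\qquad t=\sum_{q\in Q}|\alpha_q|,\qquad a=\max_{q\in Q}|\alpha_q|.$$
Each $\alpha_q$ takes values in $\Omega\times Q$. Hence $a\le kn$ and $n\le t\le kn^2$.

The following fact, noted in [5], justifies the word "optimal". We include its proof.

**Lemma 1.** *An AMM $\mathcal H$ with $[\![\mathcal H]\!]=f$ has at least $n$ states and at least $t$ transitions. If both bounds are attained, it is isomorphic to $\mathcal M$.*

*Proof.* Let $h(p)$ be the behavior of a reachable state $p$ of $\mathcal H$. Since $h(p)=f_w$ whenever $w$ reaches $p$, the map $h$ is onto $Q$ and preserves the initial state, outputs and successors. Inputs in the same transition of $p$ share their output and successor, so the partition at $p$ refines the partition at $h(p)$. This gives both bounds. If both are attained, then all states are reachable, $h$ is bijective, and none of the refinements is proper. □

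## 3 The Learning Algorithm

Sections 3.1 and 3.2 restate the algorithm of [5], with each abstract symbol named by its concrete representative. The learner uses two kinds of queries.

- A *membership query* returns $f(w)$ for a word $w\in\Sigma^+$.
- An *equivalence query* accepts a hypothesis $\mathcal H$ if $[\![\mathcal H]\!]=f$. Otherwise it returns an arbitrary *counterexample*, a word $c$ with $[\![\mathcal H]\!](c)\ne f(c)$.

As usual, work done inside the equivalence oracle is not charged to the learner.

### 3.1 Abstraction Trees and Observation Tables

The learner keeps a finite set $\mathcal Sp\subseteq\Sigma^*$ of *short prefixes* and a finite set $\mathcal D\subseteq\Sigma^+$ of *suffixes*. Initially $\mathcal Sp=\{\varepsilon\}$, and $\mathcal D$ is a fixed nonempty set $\mathcal D_0$.

Each $s\in\mathcal Sp$ has a binary *abstraction tree*, which starts as a single leaf with an arbitrary label. Leaves are labeled by inputs, the *representatives*, which form a set $R_s$. Inner nodes are labeled by pairs $\langle d,o\rangle\in\Sigma^*\times\Omega$. An input $x$ is looked up by walking down from the root. At a node $\langle d,o\rangle$, it goes to the *equals*-child if $f(sxd)=o$, and to the *other*-child if not. The label of the leaf it reaches is $\rho_s(x)$.

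The *observation table* is indexed by $\varepsilon$ and by the words $sr$ with $s\in\mathcal Sp$ and $r\in R_s$. For each index $w$ it stores the *row* $T(w)=f_w|_{\mathcal D}$ and, if $w\neq\varepsilon$, the output $f(w)$. Each entry is obtained by one membership query when it first appears.

**Closing tables.** While some index has a row different from the rows of all short prefixes, one such index is added to $\mathcal Sp$ and receives a one-leaf tree. This is done at the start and after each refinement.

**Hypothesis construction.** The hypothesis $\mathcal H$ has states $\mathcal Sp$, initial state $\varepsilon$, and abstraction $\rho_s$ at $s$. On an input $x$ with $\rho_s(x)=r$, the state $s$ outputs $f(sr)$ and moves to the short prefix with row $T(sr)$. We write $\lfloor u\rfloor$ for the state of $\mathcal H$ reached by $u$.

### 3.2 Handling Counterexamples

The learner submits $\mathcal H$ to an equivalence query and stops if it is accepted. Otherwise it scans the counterexample $c$ from left to right. For each decomposition $c=uxv$ with $x\in\Sigma$, it puts $s=\lfloor u\rfloor$ and $r=\rho_s(x)$ and makes two checks in order.

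1. If $f(sxv)\ne f(srv)$, the leaf $r$ in the tree of $s$ is replaced by a node $\langle v,f(sxv)\rangle$, with a leaf $x$ as *equals*-child and a leaf $r$ as *other*-child.
2. If $f(srv)\ne f(\lfloor ur\rfloor v)$, the suffix $v$ is added to $\mathcal D$.

The scan ends at the first check that applies, and we call the resulting update a *refinement*. We will see that the scan never gets to check 2 with $v=\varepsilon$.

The learner then closes the table and builds the next hypothesis. Before asking another equivalence query, it may re-evaluate $c$ and, if $c$ is still a counterexample, process it again. The proof covers both choices.

### 3.3 Correctness and Complexity

Let $m$ be the maximum length of a counterexample returned, with $m=1$ if there is none.

**Theorem 1.** *The algorithm terminates and returns the optimal abstraction $\mathcal M$ of $SUL$, up to isomorphism. It asks at most $t\le kn^2$ equivalence queries and at most*
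$$(t+1)(n+|\mathcal D_0|)+2(t-1)(a+1)m$$
*membership queries. For a fixed initial set $\mathcal D_0$, this is $O(t(n+am))=O(mk^2n^3)$.*

*Proof.* Let $N$ be the total number of leaves in all abstraction trees. It starts at $1$ and never decreases.

**Step 1: $N\le t$.** The following holds throughout the run:

> (I) Short prefixes have pairwise different rows, and every leaf is reached by its own label.

Indeed, a short prefix is added only if its row is new, and adding a suffix keeps different rows different. A one-leaf tree satisfies the second claim. When a leaf is split, both $x$ and $r$ reach it, and the new test sends each to its own leaf. The labels of the other leaves keep their paths.

By (I), $\rho_s$ fixes $R_s$ pointwise, and every hypothesis is a well-defined AMM with $N$ transitions. Different rows come from different residuals, so $s\mapsto f_s$ is injective on $\mathcal Sp$.

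Every test value $f(sxd)$ is determined by $\alpha_{f_s}(x)=(f(sx),f_{sx})$: by the first component if $d=\varepsilon$, and by the second otherwise. The labels in the tree of $s$ reach different leaves, so they have different images under $\alpha_{f_s}$. Thus this tree has at most $|\alpha_{f_s}|\le a$ leaves, and
$$|\mathcal Sp|\le n,\qquad N\le\sum_{s\in\mathcal Sp}|\alpha_{f_s}|\le t. \tag{1}$$
In particular, closing always terminates.

**Step 2: every counterexample increases $N$.** Let $c=x_1\cdots x_\ell$ be a counterexample, and put
$$s_i=\lfloor x_1\cdots x_i\rfloor,\qquad r_i=\rho_{s_{i-1}}(x_i),\qquad v_i=x_{i+1}\cdots x_\ell.$$
By (I), $r_i$ and $x_i$ both lead from $s_{i-1}$ to $s_i$ in $\mathcal H$. Also $s_iv_i=s_ix_{i+1}v_{i+1}$ for $i<\ell$. The successive checks therefore compare the values of $f$ on neighbors in the list
$$s_0x_1v_1,\quad s_0r_1v_1,\quad s_1x_2v_2,\quad s_1r_2v_2,\quad\ldots,\quad s_{\ell-1}x_\ell,\quad s_{\ell-1}r_\ell.$$
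The first value is $f(c)$. The last is $[\![\mathcal H]\!](c)$, by the construction of $\mathcal H$. These differ, so some check applies, at the latest check 1 at position $\ell$.

Check 1 adds a leaf. Suppose check 2 applies at position $i<\ell$. The only short prefix whose row agreed with that of $s_{i-1}r_i$ was $s_i$, and the new suffix $v_i$ separates these two rows. The table is therefore no longer closed. Closing it adds a short prefix, and with it a leaf.

**Step 3: counting.** By Steps 1 and 2 there are at most $t-1$ refinements, and every rejected hypothesis causes one. So a hypothesis is accepted within $t$ equivalence queries. By (1) it has at most $n$ states and $t$ transitions, and by Lemma 1 it is isomorphic to $\mathcal M$.

Each added suffix produces a new short prefix, so $|\mathcal D|\le|\mathcal D_0|+n-1$. The table has $N+1\le t+1$ indices, each with at most $|\mathcal D|+1$ entries. Filling it costs at most $(t+1)(n+|\mathcal D_0|)$ queries over the whole run.

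A tree has at most $a$ leaves, so a lookup costs at most $a-1$ queries. At each position, a scan makes one lookup and at most three further queries, and reads the next state from the table. A scan thus costs at most $(a+2)m$ queries, and a re-evaluation at most $(a-1)m+1\le am$. Each refinement accounts for one scan and at most one re-evaluation, for a total of at most $2(t-1)(a+1)m$ queries. The last estimate in the theorem follows from $a\le kn$ and $t\le kn^2$. □

In [5], prior knowledge may also be supplied in the form of larger initial trees. The proof covers this too, provided each initial leaf is reached by its own label, so that (I) holds. The count $N$ then merely starts higher.

### 3.4 An Example Run of the Algorithm

Let $\Sigma=\mathbb N$, and let $SUL$ output $1$ on the first odd input and $0$ on all other inputs. In $\mathcal M$, the initial state has two transitions, even and odd, and the other state has one. So $t=3$. We take $\mathcal D_0=\{0\}$ and label every new one-leaf tree by $0$.

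The first hypothesis has $N=1$ and always outputs $0$. For the counterexample $1$, check 1 applies and inserts the test $\langle\varepsilon,1\rangle$. The second hypothesis has one state and $N=2$, and it outputs the parity of each input.

For the two-letter counterexample $3\cdot5$, the list in Step 2 is $3\cdot5,\ 1\cdot5,\ 5,\ 1$, with values $0,0,1,1$. Check 2 adds the suffix $5$, and closing makes $1$ a short prefix. Now $N=3$, and the third hypothesis is accepted. The bound of $t$ equivalence queries is thus attained.

## 4 Conclusions

We have proved the correctness and the query bounds of LAAR by counting the leaves of its abstraction trees. Different leaves belong to different transitions of the optimal abstraction, and each counterexample adds a leaf, whether it exposes a missing state or a class that is too coarse. This yields Theorem 1 of [5] with an explicit bound on membership queries and with $t$ equivalence queries in place of $n+t$.
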